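\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rb}{\mathcal{R}_{\mathrm{bits}}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{priv}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Minimax Rates for One-Shot Federated Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-shot federated learning, each of $n$ machines observes $m$ independent samples and sends one message to a server, which must minimize the population risk over a $d$-dimensional set. For fixed $d$ and $B$-bit messages, the optimal error is known for smooth, strongly convex problems and for nonconvex Lipschitz problems. For convex Lipschitz losses, the best guarantee we are aware of is the nonconvex one, $m^{-1/2}(n^{-1/2}+(nB)^{-1/d})$.

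We show that the minimax excess risk for convex Lipschitz losses is $m^{-1/2}(n^{-1/2}+(nB)^{-2/d})$ up to logarithmic factors, for all $n$ and $m$ and all $B$ above a logarithmic threshold. Messages of logarithmic length therefore attain the centralized rate exactly when $d\le4$. Under user-level $\varepsilon$-local differential privacy, with $N=n\varepsilon^2$ at least polylogarithmic, the rate is $m^{-1/2}(N^{-1/2}+N^{-2/d})$ once $m\ge N^{2/d}$. For $d\ge4$ this threshold on $m$ is sharp. Both protocols rest on multilevel piecewise linear approximations whose cells follow the shape of the local empirical risk.
\end{abstract}

\section{Introduction}

Training data are often spread over many devices that cannot share them, because bandwidth is scarce or the data are sensitive. Repeated rounds of communication are slow and require the devices to stay online. This makes one-shot protocols, in which each device speaks once, particularly attractive.

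We study such protocols for stochastic convex optimization. Fix $d\ge2$ and a compact convex subset $\Theta$ of the unit ball of $\R^d$. We identify a sample with its loss $f:\Theta\to\R$, which is convex and $1$-Lipschitz. Additive constants play no role. The hinge, absolute and quantile losses are examples. Each of $n$ machines holds $m$ independent samples from an unknown distribution $P$, and the population risk is $F=\E_{f\sim P}f$. Every machine sends one message, a randomized function of its own samples and a public random seed. The server outputs $\hat x\in\Theta$ and incurs the excess risk
\[
\E F(\hat x)-\min_\Theta F .
\]
We consider two constraints. Under the first, a message has $B$ bits. Under the second, replacing all samples of a machine changes the probability of any set of its messages by a factor of at most $e^\varepsilon$, for every seed, where $0<\varepsilon\le1$. This is user-level local differential privacy. Let $\Rb$ and $\Rp$ be the corresponding minimax excess risks for the worst $\Theta$, and put $N=n\varepsilon^2$.

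The simplest protocol averages the local minimizers. It is accurate under strong smoothness assumptions when $n\lesssim m$ \cite{ZDW}, but in general averaging does not remove the bias of the local solutions \cite{SSZ}. Salehkaleybar, Sharifnassab and Golestani \cite{SSG1} determined the optimal error when the losses have Lipschitz gradients and $F$ is strongly convex. The same authors \cite{SSG2} showed that for nonconvex Lipschitz losses the optimal excess risk is $m^{-1/2}(n^{-1/2}+(nB)^{-1/d})$, up to logarithms.

Under local privacy, one-shot convex optimization has mostly been studied for $m=1$. Smith, Thakurta and Upadhyay \cite{STU} obtained excess risk about $N^{-1/(d+1)}$. Faster rates are known for very smooth losses, and better dependence on $d$ for linear models \cite{WGSX}. Dagan and Feldman \cite{DF} proved exponential lower bounds in high dimension. For $m>1$, optimal rates are known for smooth losses with many rounds of interaction \cite{BS}.

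These results leave out the standard class of convex Lipschitz losses, so we ask:

\medskip
\emph{How accurately can a convex risk be minimized in one shot, without smoothness or strong convexity?}
\medskip

We answer this question for the communication constraint. Up to logarithmic factors, convexity replaces $(nB)^{-1/d}$ by $(nB)^{-2/d}$, and Lipschitz gradients bring no further gain. For the privacy constraint we find the rate when $m\ge N^{2/d}$, where a private message is worth $\varepsilon^2$ bits. For $d\ge4$ we prove that this equivalence fails for smaller $m$. In that range our upper and lower bounds do not match.

The proofs have three ingredients. The first is a piecewise linear approximation of the loss in the parameter alone, with no regularity in the sample. Piecewise polynomial approximation in one argument is a classical way to compress a function of two arguments \cite{BiS,Xu}. There the cells are cubes, and a single oblique kink needs about $\alpha^{-(d-1)}$ cubes at accuracy $\alpha$. We use $\alpha^{-d/2}$ elongated cells, each with a short description. The second ingredient is a Lipschitz envelope of the local risk, which gains the factor $m^{-1/2}$ without a preliminary round. The third is needed for privacy. The nonlinear part of a convex empirical risk concentrates faster than its slope, so different machines can choose the same cells without communicating.

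\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\Ball$ for its closed unit ball. Set
\[
\Omega=9\Ball,\qquad L=\log(3nm),\qquad \tau=(3nm)^{-2}.
\]
The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $d$. The same holds for the constants in $\lesssim$, $\asymp$ and $O(\cdot)$. A tangent of a convex function at $x$ is an affine minorant that is exact at $x$. We use John's theorem freely: a convex body contains an ellipsoid whose $d$-fold dilate contains the body.

\section{Main results}

We first normalize the losses. Replace each $f$ by
\[
x\mapsto\tfrac14\Big(\min_{y\in\Theta}\{f(y)+|x-y|\}+\operatorname{dist}(x,\Theta)\Big),\qquad x\in\R^d,
\]
and subtract its value at $0$. The new loss is convex and $\frac12$-Lipschitz on $\R^d$. It equals $f/4$ on $\Theta$ up to a constant, and it does not increase under projection onto $\Theta$. Thus the new $F$ has a global minimizer $x^*\in\Theta$, and it suffices to minimize $F$ over $\R^d$. All upper bounds use this normalization. Let $\hat F_i$ be the average loss of machine $i$, and let
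\[
\lambda=\min\{1,\,C_0\sqrt{L/m}\}
\]
for a large constant $C_0\ge1$. This is the accuracy to which one machine knows the slope of $F$.

\subsection{Communication constraint}

The protocol transmits randomly chosen terms of the following expansion.

\begin{proposition}\label{prop:expand}
Fix a constant $R\ge1$. There are integers $k_j\lesssim2^{jd}$ with the following property. For every convex $1$-Lipschitz $\phi:\R^d\to\R$ with $\phi(0)=0$, there are functions $\psi_{jk}$, for $j\ge0$ and $1\le k\le k_j$, such that:
\begin{enumerate}
\item $|\psi_{jk}|\lesssim4^{-j}$, and for each $j$ at most one $\psi_{jk}$ is nonzero at any point;
\item each $\psi_{jk}$ can be specified exactly with $O(j+1)$ bits;
\item $|\phi-\sum_{j\le J}\sum_k\psi_{jk}|\lesssim4^{-J}$ on $R\Ball$, for every $J$.
\end{enumerate}
\end{proposition}

The count $2^{jd}$ is that of Dudley and Bronshtein \cite{Du,Br}. We also need every term to be small and to be decodable without the other terms.

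Algorithm~\ref{alg:bits} uses the parameters
\[
b=\min\Big\{\Big\lfloor\frac{B}{C_1L}\Big\rfloor,\,n^d\Big\},\quad
J=\Big\lfloor\frac{\log_2(nb)}{d}\Big\rfloor,\quad
\beta=\lambda L^2\big(n^{-1/2}+(nb)^{-2/d}\big),\quad
t=\min\Big\{1,\frac{C_2\beta}{\lambda}\Big\},
\]
where $R$, $C_1$ and $C_2$ are large constants.

\begin{algorithm}[htb]
\caption{One-shot minimization with $B$ bits per machine}\label{alg:bits}
\begin{algorithmic}[1]
\STATE Machine $i$ forms the set $S_i$ on which $\hat F_i+\lambda|\cdot|^2$ is within $20\lambda$ of its minimum.
\STATE It picks an affine map $A_i(u)=o_i+U_iu$ with $O(L)$-bit entries such that $A_i(\Ball)\subset S_i\subset A_i(3d\Ball)$. Write $\|v\|_i=|U_i^{-1}v|$.
\STATE It forms $G_i(x)=\min_{w\in\Omega}\{\hat F_i(w)+15\lambda\|x-w\|_i\}$ and applies Proposition~\ref{prop:expand} to $(G_i\circ A_i-G_i(o_i))/(15\lambda)$.
\STATE It sends $A_i$ and $b$ independent pairs $(j,\psi_{jk})$, with $j$ uniform in $\{0,\dots,J\}$ and $k$ uniform in $\{1,\dots,k_j\}$.
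\STATE The server lets $\widetilde G$ be the average of the $nb$ functions $15\lambda(J+1)k_j\,\psi_{jk}\circ A_i^{-1}$.
\STATE It finds a minimizer $z$ of $\widetilde G$ over a $\tau$-net of $\Ball\cap A_1(3d\Ball)$ in the norm $\|\cdot\|_1$ of machine $1$. If this set is empty, $z=0$.
\STATE It outputs the projection of $(1-t)z+t\,o_1$ onto $\Theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bits}
If $B\ge C_1L$, then Algorithm~\ref{alg:bits} uses at most $B$ bits per machine and gives
\[
\Rb\lesssim\frac{L^4}{\sqrt m}\Big(\frac1{\sqrt n}+\frac1{(nB)^{2/d}}\Big).
\]
\end{theorem}

\subsection{Privacy constraint}

The cells in Algorithm~\ref{alg:bits} depend on the data, and a private machine cannot announce them. Our second protocol takes its cells from a public list.

\begin{theorem}\label{thm:priv}
If $N\ge C_3L^2$ for a large constant $C_3$, then a private protocol with one bit per machine gives
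\[
\Rp\lesssim L^4\Big(\frac1{\sqrt{mN}}+\frac1{\sqrt m\,N^{2/d}}+\frac1{m\,N^{1/d}}\Big).
\]
\end{theorem}

\subsection{Lower bounds and comparison to known rates}

\begin{theorem}\label{thm:lower}
Let $\Theta=\Ball$. For all $B\ge1$ and $N\ge1$,
\[
\Rb\gtrsim\frac1{L\sqrt m}\Big(\frac1{\sqrt n}+\frac1{(nB)^{2/d}}\Big),\qquad
\Rp\gtrsim\frac1L\Big(\frac1{\sqrt{mN}}+\frac1{\sqrt m\,N^{2/d}}+\frac1{m^{3/4}N^{3/(2d)}}\Big).
\]
The first bound holds even for losses with $1$-Lipschitz gradients.
\end{theorem}

Theorems~\ref{thm:bits} and~\ref{thm:lower} determine $\Rb$ up to logarithmic factors. Ignoring these factors, the centralized rate $(nm)^{-1/2}$ is attainable if and only if $B\gtrsim n^{d/4-1}$. The guarantee of \cite{SSG2} requires $B\gtrsim n^{d/2-1}$. In \cite{SSG1} the factor $(nB)^{-1/d}$ bounds the distance to the minimizer of a smooth, strongly convex risk, so its square bounds the excess risk there. Theorem~\ref{thm:bits} obtains the same dependence on $nB$ with neither assumption.

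\begin{corollary}
Let $N\ge C_3L^2$. If $m\ge N^{2/d}$, then $\Rp$ equals $m^{-1/2}N^{-\min\{1/2,\,2/d\}}$ up to powers of $L$. If $d\ge4$ and $m<N^{2/d}$, then $\Rp$ is at least $cL^{-1}(N^{2/d}/m)^{1/4}$ times this expression.
\end{corollary}
\begin{proof}
The ratio of the third term to the second is $(N^{2/d}/m)^{1/2}$ in Theorem~\ref{thm:priv} and $(N^{2/d}/m)^{1/4}$ in Theorem~\ref{thm:lower}.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:expand}}

The cells are a functional version of Macbeath regions \cite{ELR}. Hierarchies of such regions with bounded overlap appear in \cite{AFM}, and counting them by polarity appears in \cite{AAFM}. We prove the version we need.

Let $H=\phi+|\cdot|^2$ and $a=4^{-j}$, and define
\[
M_j(x)=\{v:H(x+v)+H(x-v)-2H(x)\le a\}.
\]
This is a symmetric convex body with $(a/4)\Ball\subset M_j(x)\subset\sqrt a\,\Ball$. By convexity,
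\begin{equation}\label{eq:levels}
\tfrac14M_j(x)\subset M_{j+1}(x)\subset M_j(x).
\end{equation}
Write $M=M_j$. If $\ell_x$ is a tangent of $H$ at $x$, then $0\le H-\ell_x\le a$ on $x+M(x)$. The same bound holds for $\phi$ and its tangents.

\emph{Nearby regions are comparable.} Let $x'\in x+\frac12M(x)$ and $v\in\frac12M(x)$. Then $x'\pm v\in x+M(x)$, so the second difference of $H$ at $x'$ with step $v$ is at most $2a$. Hence $\frac14M(x)\subset M(x')$. If moreover $x'\in x+\frac18M(x)$, then $x\in x'+\frac12M(x')$, and we may exchange the two points. Thus
\begin{equation}\label{eq:near}
x'\in x+\tfrac18M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subset M(x')\subset4M(x).
\end{equation}

\emph{A cover.} Fix a small constant $\eta$. Take a maximal family of points $x_k\in R\Ball$ such that the sets $x_k+\eta M(x_k)$ are disjoint. For $x\in R\Ball$, the set $x+\eta M(x)$ meets one of them. Applying \eqref{eq:near} twice gives $M(x)\subset16M(x_k)$, so $x\in x_k+17\eta M(x_k)$. For small $\eta$, John's theorem gives parallelepipeds $P_{jk}$ with
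\[
x_k+17\eta M(x_k)\subset P_{jk}\subset x_k+\tfrac18M(x_k).
\]
They cover $R\Ball$. Since $M(x_k)\supset(a/4)\Ball$, they can be chosen with $O(j+1)$-bit coordinates.

Suppose $P_{jk}$ meets another parallelepiped of level $j$ or $j-1$. By \eqref{eq:levels} and \eqref{eq:near}, the packing set of the latter lies in $x_k+CM(x_k)$ and has volume at least $c\vol M(x_k)$. The packing sets of one level are disjoint, so $P_{jk}$ has $O(1)$ such neighbors.

\emph{The size of the cover.} Let $\Sigma(x)$ be the set of slopes of affine minorants of $H$ whose value at $x$ is at least $H(x)-a$. This set is compact and convex. Take $v$ on the boundary of $M(x)$. After possibly changing its sign, $(H-\ell_x)(x+v)\ge a/2$. By convexity,
\[
H(x+sv)\ge\ell_x(x+sv)+\tfrac a2(s-1)\qquad\text{for all }s\in\R.
\]
By the Hahn--Banach theorem, the right side extends to an affine minorant of $H$ on $\R^d$. Its slope $p$ and the slope $p_0$ of $\ell_x$ both lie in $\Sigma(x)$, and $\ip{p-p_0}{v}=a/2$. Hence $\Sigma(x)-\Sigma(x)$ contains $a/2$ times the polar body of $M(x)$. John's theorem now gives $\vol\Sigma(x)\gtrsim a^d/\vol M(x)$.

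If $p\in\Sigma(x)$, strong convexity puts $x$ within $\sqrt a$ of the minimizer $x_p$ of $H-\ip p\cdot$. Also $|p|\le1+2|x_p|$. Integrating first in $x$ gives $\int_{(R+1)\Ball}\vol\Sigma(x)\,dx\lesssim a^{d/2}$. By \eqref{eq:near}, the number of points $x_k$ is therefore at most
\[
C\int_{(R+1)\Ball}\frac{dx}{\vol M(x)}\lesssim a^{-d}\,a^{d/2}=2^{jd}.
\]

\emph{The expansion.} Partition $R\Ball$ into the cells $R\Ball\cap P_{jk}\setminus\bigcup_{l<k}P_{jl}$. On the $k$th cell, let $\phi_j$ be a tangent of $\phi$ at $x_k$, with coefficients rounded to $O(j+1)$ bits. Then $|\phi_j-\phi|\lesssim4^{-j}$. Put $\phi_{-1}=0$. Let $\psi_{jk}$ equal $\phi_j-\phi_{j-1}$ on the $k$th cell and zero elsewhere, and pad the list with zero functions. Claims 1 and 3 follow. The function $\psi_{jk}$ is determined by $P_{jk}$, its $O(1)$ neighbors, their relative order and their affine functions. This proves claim 2. \qed

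\subsection{Proof of Theorem~\ref{thm:bits}}

We begin with two lemmas about a single machine. They are also used for Theorem~\ref{thm:priv}.

The subdifferential of an expectation of uniformly Lipschitz convex functions is the expectation of their subdifferentials \cite{RW}. So there is a measurable choice $g(f)\in\partial f(x^*)$ with $\E g(f)=0$. Let $\hat F$ and $\hat g$ be the averages of $f$ and $g(f)$ over the $m$ samples of a machine. Put
\[
D(x)=F(x)-F(x^*),\qquad\hat D(x)=\hat F(x)-\hat F(x^*)-\ip{\hat g}{x-x^*}\ge0.
\]
For a tuple $V$ of $d+2$ points with mean $\bar v$, put $\gap_V(f)=\frac1{d+2}\sum_{v\in V}f(v)-f(\bar v)$. Call the data of a machine \emph{good} if $|\hat g|\le\lambda$ and, for all points $x,x'$ and tuples $V$ in $\Omega$,
\begin{align}
|(\hat F-F)(x)-(\hat F-F)(x')|&\le\lambda|x-x'|+\tau,\label{eq:g1}\\
|\hat D(x)-D(x)|&\le\tfrac12D(x)+\lambda^2|x-x^*|+\tau,\label{eq:g2}\\
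|\gap_V(\hat F)-\gap_V(F)|&\le\tfrac12\gap_V(F)+\lambda^2\diam V+\tau.\label{eq:g3}
\end{align}

\begin{lemma}\label{lem:good}
The data of a machine are good with probability at least $1-\tau$.
\end{lemma}
\begin{proof}
The quantities $\hat D(x)$ and $\gap_V(\hat F)$ are averages of independent variables in $[0,s]$, with $s=|x-x^*|$ and $s=\diam V$ respectively. If $\lambda=1$, all the conditions hold surely. Otherwise $m\lambda^2=C_0^2L$.

A variable in $[0,s]$ with mean $\mu$ has variance at most $s\mu$. By Bernstein's inequality, its average deviates from $\mu$ by more than $\mu/2+\lambda^2s$ with probability at most $2e^{-m\lambda^2/5}$. Hoeffding's inequality gives failure probability $Ce^{-cm\lambda^2}$ for the bound on $\hat g$, and for \eqref{eq:g1} without $\tau$ at fixed points. Take a union bound over all tuples from a $c\tau$-net of $\Omega$, of which there are $e^{O(L)}$. Both sides of each inequality are $O(1)$-Lipschitz in the points, so the term $\tau$ covers the remaining points.
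\end{proof}

For $\tau\le a\le\lambda$, define
\[
\kappa(a)=\max\{\lambda,\lambda^4/a\},\qquad s(a)=\sqrt{a/\kappa(a)}\le1,\qquad W_a(x)=D(x)+\kappa(a)|x-x^*|^2,
\]
and let $T_a=\{W_a\le a\}$. For $y\in\R^d$, let $\hat T_a(y)$ be the set on which $\hat F+\kappa(a)|\cdot-y|^2$ is within $20a$ of its minimum. By strong convexity, $\hat T_a(y)$ lies in a ball of radius $5s(a)$.

\begin{lemma}\label{lem:section}
Suppose the data are good. The point $y^*=x^*+\hat g/(2\kappa(a))$ lies in $2\Ball$. If $|y-y^*|\le2s(a)$, then
\[
T_a\subset\hat T_a(y)\subset\Omega\cap\{W_a\le120a\}\subset x^*+120(T_a-x^*).
\]
\end{lemma}
\begin{proof}
The first claim holds because $|\hat g|\le\lambda\le\kappa(a)$. Write $\kappa=\kappa(a)$ and $r=|x-x^*|$. Let $h$ be $\hat F+\kappa|\cdot-y|^2$ minus its value at $x^*$. Then
\[
h(x)=\hat D(x)+\kappa r^2+2\kappa\ip{y^*-y}{x-x^*}.
\]
The last term is at most $\kappa r^2/2+8a$ in absolute value, so $-8a\le\min h\le0$. Also $\lambda^2r\le\sqrt{a\kappa}\,r\le\kappa r^2/4+a$. Thus \eqref{eq:g2} gives $|\hat D-D|\le D/2+\kappa r^2/4+2a$ on $\Omega$.

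On $T_a$ we have $r\le1$, and $h-\min h\le\frac32D+\frac74\kappa r^2+18a\le20a$. On $\hat T_a(y)$ we have $\hat D+\kappa r^2/2\le28a$. Hence $r<8$, so $x\in\Omega$, and then $D/2+\kappa r^2/4\le30a$. The last inclusion follows from the convexity of $W_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
For any data, the minimizer $p$ of $\hat F_i+\lambda|\cdot|^2$ satisfies $2\lambda|p|\le1/2$. So $S_i$ lies between the balls of radii $\lambda$ and $5$ around $p$. John's theorem and rounding provide $A_i$, and $|v|\le5\|v\|_i$. The function $G_i$ is convex and $15\lambda$-Lipschitz in $\|\cdot\|_i$, so Proposition~\ref{prop:expand} applies. Since $J\lesssim L$, a message has $O(bL)$ bits, which is at most $B$ for large $C_1$.

Let $\bar F$, $\bar g$ and $\bar G$ be the averages of $\hat F_i$, $\hat g_i$ and $G_i$ over the machines. Assume that all machines have good data, and that
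\begin{equation}\label{eq:pooled}
|\bar g|+\sup_\Omega|\bar F-F|\lesssim\sqrt{L/(nm)}\le\beta.
\end{equation}
By Lemma~\ref{lem:good}, and its Hoeffding argument applied to all $nm$ samples, this fails with probability at most $(n+1)\tau$.

Lemma~\ref{lem:section} with $a=\lambda$ and $y=0$ gives $T_\lambda\subset S_i\subset x^*+120(T_\lambda-x^*)$. Hence the norms $\|\cdot\|_i$ agree up to constant factors. For a large enough constant $R$, we also have $x^*\in A_1(3d\Ball)\subset A_i(R\Ball)$ for all $i$.

\emph{Accuracy of $\widetilde G$.} Condition on the data and fix $x\in A_1(3d\Ball)$. Put $Q=nb$, so that $2^{Jd}\asymp Q$. The $Q$ variables $(J+1)k_j\psi_{jk}(A_i^{-1}x)$ are independent and bounded by $CLQ^{1-2/d}$. Their second moments are at most
\[
C(J+1)\sum_{j\le J}k_j16^{-j}\lesssim L^2\max\{1,Q^{1-4/d}\}.
\]
The mean of each is the expansion of its machine up to level $J$. Apply Bernstein's inequality and a union bound over the $O(\tau^{-d})$ points of the net. With probability at least $1-\tau$, $\widetilde G-\bar G$ is within $O(\beta)$ of one constant on the net. Since $G_i(x^*)\le\hat F_i(x^*)$,
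\begin{equation}\label{eq:Gz}
\bar G(z)\le\bar G(x^*)+C\beta\le\bar F(x^*)+C\beta.
\end{equation}

\emph{From the envelopes to the risk.} Let $z'=(1-t)z+t\,o_1\in\Omega$. If $t=1$, then $D(z')\le120\lambda\lesssim\beta$, as required. Assume $t<1$. Since $|\hat g_i|\le\lambda$,
\[
G_i(z)-\hat F_i(x^*)-\ip{\hat g_i}{z-x^*}\ge\min_{w\in\Omega}\{\hat D_i(w)+10\lambda\|z-w\|_i\}.
\]
By \eqref{eq:pooled} and \eqref{eq:Gz}, the left side averages to at most $C\beta$. So there are a machine $k$ and a point $w$ with $\hat D_k(w)+\lambda\|z-w\|_1\lesssim\beta$, where the constant does not depend on $C_2$. Write
\[
z'=(1-t)w+ty,\qquad y=o_1+\tfrac{1-t}{t}(z-w).
\]
For large $C_2$ we have $\|y-o_1\|_1\le1$, so $y\in S_1$. Lemma~\ref{lem:section} and \eqref{eq:g2} give $\hat D_k(y)\lesssim\lambda$. By convexity, $\hat D_k(z')\lesssim\beta$.

We now transfer this from machine $k$ to every machine $i$. For $w'\in\Omega$, inequality \eqref{eq:g1} and $\hat D_k(w')\ge0$ give
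\begin{align*}
\hat F_i(z')-\hat F_i(w')&\le\hat F_k(z')-\hat F_k(w')+2\lambda|z'-w'|+2\tau\\
&\le\hat D_k(z')+3\lambda|z'-w'|+2\tau\\
&\le C\beta+15\lambda\|z-w'\|_i.
\end{align*}
The last step uses $\lambda|z'-z|\lesssim\lambda t\lesssim\beta$. Therefore $\hat F_i(z')\le G_i(z)+C\beta$. Averaging over $i$ and using \eqref{eq:Gz} and \eqref{eq:pooled} gives $D(z')\lesssim\beta$.

The failure events add $O(n\tau)\lesssim\beta$ to the excess risk. Finally, $(nb)^{-2/d}\lesssim L(nB)^{-2/d}+n^{-2}$, which gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:priv}}

We need a public list of cells and a private mean estimator. The first lemma is proved in Appendix~\ref{app:net}. The second is the mechanism of \cite{DJW}, with its randomness made public.

\begin{lemma}\label{lem:net}
There is a family $\calN$ of $e^{O(L)}$ simplices in $\Omega$ with two properties.
\begin{enumerate}
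\item Every convex body $K\subset\Omega$ that contains a ball of radius $\tau/2$ contains a member of volume at least $c_1\vol K$.
\item For each constant $c>0$, every convex body $K$ contains $O(1)$ members of volume at least $c\vol K$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mean}
Suppose the machines hold independent copies of a vector $\Phi$ with $e^{O(L)}$ coordinates and $|\Phi|\le\rho$. A private one-bit protocol estimates all coordinates of $\E\Phi$ to within $C\rho\sqrt{L/N}$, with probability at least $1-\tau$.
\end{lemma}
\begin{proof}
A machine rounds $\Phi$ without bias to one of the two vectors $\pm\rho\Phi/|\Phi|$, using any fixed direction if $\Phi=0$. It takes the sign of the inner product with a public standard Gaussian vector $Z_i$. It flips this sign with probability $1/(1+e^\varepsilon)$ and sends the result $\sigma_i$. The vector $\rho\sqrt{\pi/2}\coth(\varepsilon/2)\,\sigma_iZ_i$ has mean $\E\Phi$, and each coordinate is sub-Gaussian with scale $O(\rho/\varepsilon)$. Average over $i$ and take a union bound.
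\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Put $N'=N/(C_3L^2)\ge1$ and
\[
\alpha=\max\{\lambda N'^{-1/2},\ \lambda N'^{-2/d},\ \lambda^2N'^{-1/d}\}.
\]
Then $8\tau\le\alpha\le\lambda$. Let $a_j=4^{-j}\lambda$, and now let $J\lesssim L$ be the last index with $a_J\ge\alpha$. Abbreviate $s(a_j)$, $T_{a_j}$ and $\hat T_{a_j}$ by $s_j$, $T_j$ and $\hat T_j$. Fix an $s_j$-net $Y_j$ of $2\Ball$ with $O(s_j^{-d})$ points.

Call $\Delta\in\calN$ \emph{large in} $K$ if $\Delta\subset K$ and $\vol\Delta\ge480^{-d}c_1\vol K$. Let $I_\Delta f$ be the affine interpolant of $f$ at the vertices of $\Delta$. Barycentric coordinates are ratios of volumes. So if $\Delta$ lies in a convex set $K$, the coordinates of any point of $K$ are at most $\vol K/\vol\Delta$ in absolute value.

\emph{The message.} We use two kinds of keys. Each key has a weight and a residual, and $v$ ranges over the vertices of members of $\calN$.
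\begin{itemize}
\item A \emph{root} is a pair $(v,\nu)$ with $\nu\in\lambda\mathbb Z\cap[-20,20]$. Its weight is $\lambda$, and $\res(f)=f(v)-\nu$. A machine activates it if $v$ is a vertex of a simplex large in $\hat T_0(0)$ and $|\res(\hat F)|\le11\lambda$.
\item A \emph{link} is a triple $(j,\Delta,v)$ with $0\le j<J$ and $\Delta\in\calN$. Its weight is $a_j$, and $\res(f)=f(v)-I_\Delta f(v)$. A machine activates it if, for some $y\in Y_j$, both $\Delta$ and a simplex with vertex $v$ are large in $\hat T_j(y)$.
\end{itemize}
The vector $\Phi$ has two coordinates for each key. For an active key of weight $a$ they are $(\res(\hat F),a)$. For an inactive key they are zero.

Consider an active link, and let $V$ consist of $v$ and the vertices of $\Delta$. Subtract from a convex $f$ its tangent at $\bar v$. The values on $V$ then lie in $[0,(d+2)\gap_V(f)]$. The barycentric coordinates of $v$ are bounded, so
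\begin{equation}\label{eq:resgap}
|\res(f)|\lesssim\gap_V(f)\qquad\text{for every convex }f.
\end{equation}
Since $V\subset\hat T_j(y)$, we also have
\begin{equation}\label{eq:active}
\gap_V(\hat F)\le\gap_V\big(\hat F+\kappa(a_j)|\cdot-y|^2\big)\le20a_j,\qquad\lambda^2\diam V\le10\lambda^2s_j\le10a_j.
\end{equation}
By Lemma~\ref{lem:net}, a machine activates $O(1)$ roots and $O(s_j^{-d})$ links of level $j$. For $\alpha\le a\le\lambda$, the choice of $\alpha$ gives
\[
a^2s(a)^{-d}=\max\{a^2(\lambda/a)^{d/2},\ a^2(\lambda^2/a)^d\}\le\alpha^2N',
\]
as it suffices to check the two endpoints. Hence $|\Phi|^2\lesssim L\alpha^2N'$ for all data. Apply Lemma~\ref{lem:mean}. For large $C_3$, with probability at least $1-\tau$, the server learns every coordinate of $\E\Phi$ to within $\alpha/8$. Assume that this happens.

\emph{Certified keys are accurate.} The server \emph{certifies} a key of weight $a$ if the estimate of its second coordinate is at least $a-\alpha/4$. Every key that all good data activate is certified.

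Conversely, a certified key is inactive with probability at most $3\alpha/(8a)\le3/8$. So some good data activate it. We claim that $|\res(\hat F)|\lesssim a$ then holds for \emph{all} good data. For a root this follows from $|\hat F(v)-F(v)|\le10\lambda$, which is \eqref{eq:g1} with $x'=0$. For a link, \eqref{eq:active} and \eqref{eq:g3} give $\gap_V(F)\lesssim a$. A second use of \eqref{eq:g3}, followed by \eqref{eq:resgap}, proves the claim. For arbitrary data, $|\res(\hat F)|\lesssim1$.

Since $\E\res(\hat F)=\res(F)$, it follows that
\[
\big|\res(F)-\E[\res(\hat F)\mathbf 1_{\mathrm{active}}]\big|\lesssim a\cdot\frac\alpha a+\tau\lesssim\alpha.
\]
So the server knows $\res(F)$ to within $O(\alpha)$ for every certified key.

\emph{The output.} A \emph{chain} consists of $\Delta_0,\dots,\Delta_J\in\calN$ and a vertex $z$ of $\Delta_J$, subject to three conditions:
\begin{itemize}
\item every vertex $v$ of $\Delta_0$ has a certified root $(v,\nu_v)$;
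\item the link $(j,\Delta_j,v)$ is certified for every $j<J$ and every vertex $v$ of $\Delta_{j+1}$;
\item the barycentric coordinates $\omega_v^j$ of $z$ in each $\Delta_j$ are at most $1/c_1$ in absolute value.
\end{itemize}
Telescoping $F(z)=I_{\Delta_J}F(z)$ gives
\[
F(z)=\sum_v\omega_v^0\big(\nu_v+\res_{(v,\nu_v)}(F)\big)+\sum_{j<J}\sum_v\omega_v^{j+1}\res_{(j,\Delta_j,v)}(F).
\]
Each chain thus yields an estimate of $F(z)$ with error $O(L\alpha)$. The server takes the chain with the least estimate and outputs the projection of its point $z$ onto $\Theta$. If there is no chain, it outputs any point of $\Theta$.

It remains to find one chain with $D(z)\lesssim\alpha$. The set $T_j\subset\Omega$ contains the ball of radius $a_j/2$ around $x^*$. Since $\kappa(a_j)\le\kappa(a_{j+1})\le4\kappa(a_j)$,
\[
x^*+\tfrac14(T_j-x^*)\subset T_{j+1}\subset T_j.
\]
By Lemma~\ref{lem:net}, choose $\Delta_j\subset T_j$ with $\vol\Delta_j\ge c_1\vol T_j$. Let $z$ be a vertex of $\Delta_J$. Then $z$ lies in every $T_j$, so the third condition holds and $D(z)\le a_J<4\alpha$.

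For good data, Lemma~\ref{lem:section} gives $y\in Y_j$ with $T_j\subset\hat T_j(y)$ and $\vol\hat T_j(y)\le120^d\vol T_j$. Both $\Delta_j$ and $\Delta_{j+1}$ are large in this set. Likewise $\Delta_0$ is large in $\hat T_0(0)$. Let $\nu_v$ be a multiple of $\lambda$ nearest to $F(v)$. All good data activate all the required keys, so these keys are certified. The excess risk is therefore $O(L\alpha+\tau)$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Here we use the original $1$-Lipschitz losses on $\Ball$. For $0<h\le1/4$, let $\Lambda=h\mathbb Z^d\cap\frac12\Ball$, so that $|\Lambda|\asymp h^{-d}$.

\paragraph{The first terms.}
Take $f(x)=\xi x_1$, where $\xi\in\{\pm1\}$ has mean $\mu$ or $-\mu$. The two excess risks of any point sum to $2\mu$. For $\mu\le1/2$, the Kullback--Leibler divergence between the two laws of the messages is $O(nm\mu^2)$. A private channel maps input laws at total variation distance $\delta$ to output laws with divergence at most $4(e^\varepsilon-1)^2\delta^2$ \cite{DJW}. So under privacy the divergence is $O(Nm\mu^2)$. Le Cam's two-point bound applies with $\mu=c/\sqrt{nm}$ and $\mu=c/\sqrt{Nm}$ respectively.

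\paragraph{The second terms.}
We adapt the idea of \cite{SSG1}: every machine knows a long string, but none knows which of its bits matters. Let $\chi$ be smooth, supported in $\frac13\Ball$ and equal to $x_1$ on $\frac14\Ball$. For $\sigma\in\{\pm1\}^\Lambda$, put
\[
H_\sigma(x)=\tfrac12|x|^2+c_2h^2\sum_{\theta\in\Lambda}\sigma_\theta\,\chi\big((x-\theta)/h\big).
\]
Choose $c_2<1/4$ so small that $\frac12I\preceq\nabla^2H_\sigma\preceq\frac32I$, and $|\nabla H_\sigma|\le2$ on $\Ball$. For $\theta\in\Lambda$, a sample is
\[
f(x)=\frac{H_\sigma(x)/\sqrt m-\ip\xi x}{2+\sqrt d},
\]
where $\xi\in\{\pm1\}^d$ has independent coordinates and mean $\theta/\sqrt m$. The risk is $(c/\sqrt m)$-strongly convex, with minimizer $\theta-c_2h\sigma_\theta e_1$. Suppose a protocol has excess risk at most $ch^2/\sqrt m$ for all $(\sigma,\theta)$, with $c$ small. By Markov's inequality, the sign of $\theta_1-\hat x_1$ equals $\sigma_\theta$ with probability at least $0.9$.

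Let $p_\theta$ be the law of the $m$ sign vectors of one machine, and let $S$ be their sum. Then $p_\theta/p_0\le\exp(\sum_l|S_l|/\sqrt m)$, and the right side has $p_0$-mean at most $(2\sqrt e)^d$. So there is a law $\bar p$ with $p_\theta\le C\bar p$ for all $\theta$.

Let $\sigma$ be uniform. Run each machine independently $O(L)$ times, with the same $\sigma$ and seed but with fresh signs drawn from $\bar p$. Let $\Pi$ record the seed, all the signs and all the messages. Given its signs and the seed, a message carries at most $B$ bits of information about $\sigma$. Under privacy it carries at most $\varepsilon(e^\varepsilon-1)\le2\varepsilon^2$ nats. The messages are independent given $\sigma$, the signs and the seed. Hence $I(\sigma;\Pi)\lesssim LK$, where $K=nB$ or $K=N$.

For each $\theta$, apply rejection sampling to the recorded signs. With probability at least $0.9$, independently of $\sigma$, this selects one run per machine. The selected messages then have their exact law under $(\sigma,\theta)$. So $\Pi$ predicts each $\sigma_\theta$ with probability at least $0.8$. By Fano's inequality and the independence of the bits,
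\[
h^{-d}\lesssim\sum_\theta I(\sigma_\theta;\Pi)\le I(\sigma;\Pi)\lesssim LK.
\]
This is false for $h=c(LK)^{-1/d}$ with $c$ small. The minimax risk is thus at least $c\,m^{-1/2}(LK)^{-2/d}$.

\paragraph{The third term.}
We may assume $m\le N^{2/d}$, since otherwise the second term is larger. Take $h=cN^{-1/d}\le m^{-1/2}$. We hide rare kinks near $\theta$ among about $\sqrt m$ random kinks per machine. As in \cite{DF}, matching moments make the alternatives hard to distinguish.

Choose smooth functions $p$ and $\Psi$ supported in $[-1,1]$, and put $q=\Psi''$. We require that $p$ is even, $\Psi$ is odd, and
\[
\Psi'(0)\ne0,\qquad|q|\le p,\qquad\int p\le1,\qquad\int s^kq(s)\,ds=0\quad(0\le k<d).
\]
For example, let $\Psi$ be a small multiple of the $(2d-1)$st derivative of an even bump that is supported in $[-\frac12,\frac12]$ and equals $s^{2d}$ near $0$. Let $u=(1,w)$, where $w$ has a smooth even density $\pi$ supported in the unit ball of $\R^{d-1}$. Put
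\[
\mu=\frac1{24\sqrt m},\qquad\gamma=(m\mu h)^{-1/2}\ge1.
\]
For $\theta\in\Lambda$ and $\sigma\in\{\pm1\}$, a sample is $(g(x)-\ip\xi x)/(2\sqrt d)$, with $g$ and $\xi$ independent. The vector $\xi\in\{\pm1\}^d$ has independent coordinates and mean $2\mu\,\E[uu^\top]\theta$. The function $g$ equals $|\ip ux-y|$, where $(w,y)$ has the subprobability density
\[
\mu\,\pi(w)\Big[1+\gamma\,(p+\sigma q)\Big(\frac{y-\ip u\theta}h\Big)\Big],\qquad|y|\le3.
\]
Its mass is at most $6\mu+\mu\gamma h\le1/2$. With the remaining probability, $g=0$.

\emph{Separation.} Put $r=\ip u{x-\theta}$ and $U(s)=\int|s-s'|\,p(s')\,ds'$. Integrating over $y$ gives
\[
2\sqrt d\,F_{\theta\sigma}(x)=\text{const}+\mu\,\E r^2+\mu\gamma h^2\,\E\big[U(r/h)+2\sigma\Psi(r/h)\big].
\]
The gradient at $\theta$ has norm $\asymp\mu\gamma h$, and the Hessian is $O(\mu\gamma)$. A step of length $ch$ therefore shows that $F_{\theta\sigma}(\theta)-\min_\Ball F_{\theta\sigma}\gtrsim\mu\gamma h^2$. The sum $F_{\theta+}+F_{\theta-}$ is convex with zero gradient at $\theta$. So the two excess risks of any point sum to at least
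\begin{equation}\label{eq:sep}
c\mu\gamma h^2\asymp m^{-3/4}h^{3/2}.
\end{equation}

\emph{Near orthogonality.} Let $\E_0$ refer to the model with $\gamma=0$ and uniform signs. Let $\ell_{\theta\sigma}$ be the likelihood ratio of one machine's data with respect to this model. Since $\mu\gamma^2h=1/m$,
\begin{equation}\label{eq:gram}
\E_0[\ell_{\theta\sigma}\ell_{\theta'\sigma'}]=\zeta_{\theta\theta'}\Big(1+\frac{\zeta_0+k(p+\sigma q,\,p+\sigma'q)}m\Big)^m.
\end{equation}
Here $0\le\zeta_{\theta\theta'}\le e$ comes from the signs, and $0\le\zeta_0\le1$ comes from the atom $g=0$. Neither depends on $\sigma$ or $\sigma'$. With $v=\theta-\theta'$, the bilinear form $k$ is
\[
k(X,Y)=\E\,(X\star Y)\big(\ip uv/h\big),\qquad(X\star Y)(s)=\int X(s')\,Y(s'+s)\,ds'.
\]
For $Y\in\{p,q\}$, the function $q\star Y$ is bounded and supported in $[-2,2]$, and its moments of order below $d$ vanish. We claim that
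\[
|k(q,Y)|\lesssim(1+|v|/h)^{-(d+1)}.
\]
This is clear if $|v|\le4h$, so assume otherwise and write $v=(v_1,v')$. If $|v'|<|v|/4$, then $|\ip uv|>2h$ and $k(q,Y)=0$. If $|v'|\ge|v|/4$, the density of $\ip uv/h$ has $d$th derivative $O((h/|v|)^{d+1})$, and Taylor's formula gives the claim.

Let $\delta_\theta=\ell_{\theta+}-\ell_{\theta-}$. Applying the mean value theorem in $\sigma$ to \eqref{eq:gram} gives $|\E_0\delta_\theta\delta_{\theta'}|\lesssim(1+|\theta-\theta'|/h)^{-(d+1)}$. This Gram matrix has bounded absolute row sums, and so it has bounded operator norm. Hence
\begin{equation}\label{eq:bessel}
\sum_{\theta\in\Lambda}\big(\E_0[\delta_\theta\psi]\big)^2\lesssim\E_0\psi^2\qquad\text{for every bounded }\psi.
\end{equation}

\emph{Indistinguishability.} Fix a machine and a seed. Let $\nu$ be the law of the message for one fixed data set. Let $\psi_y\in[e^{-\varepsilon},e^\varepsilon]$ be the density of the message $y$ with respect to $\nu$, as a function of the data. Since $\E_0\delta_\theta=0$, the $\chi^2$-divergence between the message laws under $(\theta,+)$ and $(\theta,-)$ is at most
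\[
e^\varepsilon\int\big(\E_0[\delta_\theta(\psi_y-1)]\big)^2\,\nu(dy).
\]
By \eqref{eq:bessel}, these bounds sum over $\theta$ to $O(\varepsilon^2)$. Sum over the machines and average over the seed. For some $\theta$, the Kullback--Leibler divergence between the two laws of all messages is $O(Nh^d)$. This is at most $1/2$ when the constant in $h$ is small. Le Cam's bound and \eqref{eq:sep} give $\Rp\gtrsim m^{-3/4}N^{-3/(2d)}$. \qed

\section{Conclusions and future work}

We determined the minimax excess risk of one-shot convex Lipschitz optimization in fixed dimension, up to logarithmic factors. The result covers messages of at least logarithmic length for every local sample size. It also covers user-level local privacy when $m\ge N^{2/d}$ and $N\ge C_3L^2$.

We did not determine the private rate for smaller $m$. There the additional term lies between $m^{-3/4}N^{-3/(2d)}$ and $m^{-1}N^{-1/d}$, up to logarithms. Our constants grow rapidly with $d$, and we have not tried to optimize the logarithms or the running time. It would also be useful to know how the rates change when machines with many samples are allowed a second round.

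\appendix
\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

For a simplex $\Delta$, let $\Delta^-$ be $\Delta$ shrunk by the factor $1/2$ about its centroid. Call two simplices \emph{close} if each contains the shrunken copy of the other. This relation is affine invariant.

A simplex of volume at least $v$ inside a ball of constant radius contains a ball of radius $cv$ about its centroid. So two such simplices are close whenever their corresponding vertices are within $c'v$ of each other. A family of them with no close pair therefore has $O(v^{-d(d+1)})$ members.

Take a maximal family with no close pair among the simplices in $\Omega$ of volume at least $c\tau^d$, with $c$ small. Let $\calN$ consist of their shrunken copies. The count above gives $|\calN|=e^{O(L)}$.

For the first property, John's theorem gives a simplex $\Delta\subset K$ with $\vol\Delta\gtrsim\vol K$. By maximality it is close to some member $\Gamma$ of the family. Then $\Gamma^-\subset\Delta\subset K$ and $\vol\Gamma^-\ge4^{-d}\vol\Delta$.

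For the second property, apply an affine map so that $\Ball\subset K\subset d\Ball$. The simplices $\Gamma$ with $\Gamma^-\subset K$ and $\vol\Gamma^-\ge c\vol K$ then lie in $3d\Ball$ and have volume bounded below by a constant. The same count shows that there are $O(1)$ of them. \qed

\end{document}
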